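# Greedy Algorithms for Low Rank Tensors: Theta Bodies Converge at the Dimension-Free Rate $O(1/k)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy methods for structurally constrained problems repeatedly maximize a linear function over a set of atoms. For rank-one tensors this step is NP-hard. Tewari, Ravikumar and Dhillon suggested maximizing over the $k$-th theta body instead, at the price of leaving the tensor nuclear norm ball. We ask how far outside the ball this can lead, in Frobenius norm, when the dimension is unrestricted. We prove that the distance is $O(1/k)$, with a constant depending only on the order of the tensors. The proof rounds any level-$k$ pseudo-expectation on a sphere to a random unit vector whose low order moments are correct to within $O(1/k)$. The best previous dimension-free rate, $k^{-1/2}$, comes from bosonic de Finetti theorems, where it is optimal. Our result shows that positivity of partial transposes improves it to $1/k$. It also yields a greedy step with error $\epsilon$ times the Frobenius norm in time $\mathrm{poly}(p)+(1/\epsilon)^{O(1/\epsilon)}$ for tensors of side $p$. Finally, we prove lower bounds on the distance of order $k^{-2}$ for third order tensors and $k^{-3/2}$ for higher orders.

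## 1 Introduction

Many high dimensional models are combinations of a few simple objects, called atoms, and can be estimated by minimizing a loss over the convex hull of the atoms [2]. Tewari, Ravikumar and Dhillon [1] showed that one greedy algorithm solves all such smooth problems at a rate with no explicit dependence on the dimension. Among their examples, low rank tensors are the only one whose greedy step is intractable [3]. They proposed approximating this step with theta bodies [2, 4], which are nested semidefinite relaxations $TH_k$ of the nuclear norm ball, and they left the consequences unexplored.

Theta bodies converge to the nuclear norm ball in each fixed dimension [5]. The standard quantitative results concern the closely related sum of squares hierarchy on the sphere in $\mathbb R^n$, and they measure relative error. Fang and Fawzi [6] obtain error $O(n^2/k^2)$ once $k$ exceeds a multiple of $n$. For smaller $k$, Bhattiprolu et al. [7] obtain an approximation ratio $O((n/k)^{m/2-1})$ for forms of degree $m$. Neither bound is useful when $k$ is fixed and $n$ grows.

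The greedy analysis suggests another way to measure error, since it may be carried out in any norm in which the loss is smooth [1, Remark 3]. For least squares the Frobenius norm is a natural choice. This leads to our question. *How far is $TH_k$ from the tensor nuclear norm ball in Frobenius norm, in the worst case over all dimensions?*

The closest results come from quantum information. Brandão, Christandl and Yard [8] proved Frobenius norm bounds for symmetric extensions with logarithmic dependence on the dimension. Jeronimo, Wu and Xu [9] recently showed that the two-site marginal of any $k$-site bosonic state is within $O(k^{-1/2})$ of a mixture of product states, in every dimension, and that this rate is optimal. Approximation schemes with error relative to the Frobenius norm appear in [10, 11, 12]. The standard approach, spectral truncation followed by a search over a net, has a cost exponential in $1/\epsilon^2$.

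In this paper we show that theta bodies converge at rate $O(1/k)$ in every dimension. This follows from a general rounding theorem on the sphere, which also gives the rate $O(1/k)$ for polynomial optimization and for bosonic states with positive partial transposes. The rounding is algorithmic. It reduces the exponent in the cost of the greedy step from $\tilde O(1/\epsilon^2)$ to $\tilde O(1/\epsilon)$, and it produces true atoms, so the greedy iterates stay feasible and have low rank. Our lower bounds are polynomial but do not match the upper bound. We explain in Remark 5 why we expect $1/k$ to be exact.

Several ingredients are borrowed. Reweighting pseudo-expectations and rounding them with a Gaussian vector are techniques from [13, 14]. Our reweighting is a polynomial analogue of Eldan's stochastic localization [15, 16], in the statistical form given by El Alaoui and Montanari [17]. We also use a leave-one-out calculation familiar from stability theory [18]. The main new step is a bound of $O(1/k)$ on the averaged third central moment. In localization arguments, bounds on third moments are normally used to control a spectral potential of the covariance. We argue in the reverse direction, using a bounded potential to control the third moments.

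## 2 Preliminaries

### 2.1 Atoms and Theta Bodies

Fix an order $m$. The letters $C$ and $c$, and the constants in $O(\cdot)$, are positive and depend only on $m$. We write $\|\cdot\|$ for the Euclidean norm of a vector and $\|\cdot\|_F$ for that of a matrix or tensor. The atoms are

$$\mathcal A=\{u_1\otimes\cdots\otimes u_m:\ u_i\in\mathbb R^p,\ \|u_i\|=1\}.$$

Their convex hull $\mathcal C_{\mathcal A}$ is the nuclear norm ball, and $\|T\|^\star_{\mathcal A}=\max_{A\in\mathcal A}\langle T,A\rangle$ is the spectral norm.

Call an affine function *$k$-sos* if it agrees on $\mathcal A$ with a sum of squares of polynomials of degree at most $k$ in the tensor entries. The theta body $TH_k$ is the set on which all $k$-sos affine functions are non-negative. Clearly $\mathcal C_{\mathcal A}\subseteq TH_{k+1}\subseteq TH_k$. All these sets lie in the Frobenius unit ball, since $1-\langle T,A\rangle=\frac12\|T-A\|_F^2$ for $\|T\|_F=1$ and $A\in\mathcal A$.

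### 2.2 Pseudo-expectations

Let $P_d$ be the space of functions on the unit sphere of $\mathbb R^n$ given by polynomials of degree at most $d$. A *level-$k$ pseudo-expectation* is a linear map $\tilde{\mathbb E}:P_{2k}\to\mathbb R$ with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}q^2\ge0$ for all $q\in P_k$. It satisfies the Cauchy–Schwarz inequality. Maximizing $\tilde{\mathbb E}q$ over such maps is a semidefinite program with a matrix of side $\binom{n+k}{k}$.

The mean $\mu=\tilde{\mathbb E}x$ and covariance $\Sigma=\tilde{\mathbb E}(x-\mu)(x-\mu)^\top$ satisfy $\Sigma\succeq0$ and $\|\mu\|^2+\operatorname{tr}\Sigma=1$. For every vector $v$ and number $a$,

$$\langle v,\Sigma v\rangle\le\tilde{\mathbb E}(\langle v,x\rangle-a)^2. \tag{1}$$

On the sphere we also have the sum of squares identity

$$4-\|x-\mu\|^2=\|x+\mu\|^2+2(1-\|\mu\|^2). \tag{2}$$

We will use the usual duality: if $\tilde{\mathbb E}q<\lambda$ for every level-$k$ pseudo-expectation, then $\lambda-q$ is a sum of squares of elements of $P_k$. This follows by separation, because $1$ is interior to the cone of such sums. Indeed, for monomials $a,b\in P_k$ we have $2(1\pm ab)=(a\pm b)^2+(1-a^2)+(1-b^2)$, and $1-a^2=\|x\|^{2\deg a}-a^2$ is a sum of squares.

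## 3 Problem Setup

As in [1], we wish to solve

$$\min_{X\in\kappa\mathcal C_{\mathcal A}}f(X), \tag{3}$$

where $f$ is convex. We assume that $\nabla f$ is $L$-Lipschitz in Frobenius norm on the whole space. The greedy step at $X_t$ maximizes $\langle-\nabla f(X_t),A\rangle$ over $A\in\mathcal A$. The following quantity measures the effect of relaxing it.

**Definition 1.** *The dimension-free error of the $k$-th theta body is*

$$\epsilon_k:=\sup_{p\ge1}\ \max_{X\in TH_k}\ \min_{Y\in\mathcal C_{\mathcal A}}\|X-Y\|_F.$$

**Remark 1.** *(Connection to the greedy step)* By separation, $\epsilon_k$ is the smallest number such that $\max_{X\in TH_k}\langle T,X\rangle\le\|T\|_{\mathcal A}^\star+\epsilon_k\|T\|_F$ for all $p$ and all $T$.

**Remark 2.** *(Connection to the iterates)* Run the algorithm of [1] with $TH_k$ as its set of atoms. By [1, Theorem 1], $f(X_t)$ exceeds the optimal value of (3) by at most $O(L\kappa^2/t)$. Every iterate lies within distance $\kappa\epsilon_k$ of the feasible set.

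## 4 Rounding Algorithm and Analysis

We treat the variable $x$ of a pseudo-expectation as an unknown signal and simulate noisy observations of it. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and put

$$w(g,x)=\tfrac12(1+\langle g,x\rangle)^2.$$

For a unit vector $x$, this is a probability density in $g$ with respect to $\gamma$. Under this law, $\langle g,x\rangle$ has first four moments $1,2,3,9$, and the component of $g$ orthogonal to $x$ is an independent standard Gaussian. Hence $e=g-x$ satisfies

$$\mathbb Ee=0,\qquad\mathbb Eee^\top=I,\qquad\mathbb E\langle v,e\rangle^4=3\|v\|^4+3\langle v,x\rangle^4. \tag{4}$$

Since $w$ is the square of an affine function of $x$, a Bayes update lowers the level of a pseudo-expectation by only one.

---

**Algorithm 1** Rounding a pseudo-expectation $\tilde{\mathbb E}$, with an integer parameter $N$

1. Set $\tilde{\mathbb E}_0\leftarrow\tilde{\mathbb E}$ and draw $\tau$ uniformly from $\{N,\dots,2N-1\}$.
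2. **for** $t=0,\dots,\tau-1$ **do**
3. &emsp;Draw $g_{t+1}$ with density $g\mapsto\tilde{\mathbb E}_t\,w(g,x)$ with respect to $\gamma$.
4. &emsp;Define $\tilde{\mathbb E}_{t+1}q\leftarrow\tilde{\mathbb E}_t[w(g_{t+1},x)q]\,/\,\tilde{\mathbb E}_t\,w(g_{t+1},x)$.
5. **end for**
6. Draw a Gaussian vector $y$ with the mean and covariance of $\tilde{\mathbb E}_\tau$.
7. **return** $u=y/\|y\|$.

---

Let $\mu_t,\Sigma_t$ be the mean and covariance of $\tilde{\mathbb E}_t$. The density in line 3 is $\frac12(1+\langle g,\mu_t\rangle)^2+\frac12\langle g,\Sigma_tg\rangle$, which is positive almost everywhere. After diagonalizing $\Sigma_t$, it is a mixture of laws that are Gaussian in all but one direction, so it is easy to sample. Also $y\ne0$ almost surely, because $\|\mu_\tau\|^2+\operatorname{tr}\Sigma_\tau=1$.

**Theorem 1.** *Let $m,N\ge2$, and let $\tilde{\mathbb E}$ be a pseudo-expectation of level $k\ge2N+m$ on the unit sphere of $\mathbb R^n$. The output of Algorithm 1 satisfies*

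$$\big\|\tilde{\mathbb E}x^{\otimes j}-\mathbb Eu^{\otimes j}\big\|_F\le\frac CN\qquad(1\le j\le m),$$

*where $C$ depends only on $m$.*

*Proof.* For the analysis, run the loop for $2N$ steps, independently of $\tau$. Write $\mathbb E_t$ for ordinary conditional expectation given $g_1,\dots,g_t$. Put $\xi_t=x-\mu_t$ and $\bar g_t=\frac1t\sum_{i\le t}g_i$.

Let $F$ be a polynomial in $x$ of degree at most $2m$ whose coefficients are functions of the $g_i$ of at most polynomial growth. Define

$$\mathbb LF=\int\tilde{\mathbb E}\Big[F\prod_{i\le2N}w(g_i,x)\Big]\,d\gamma(g_1)\cdots d\gamma(g_{2N}).$$

This functional is non-negative on squares and symmetric in the $g_i$. The joint density of $g_1,\dots,g_t$ is $\tilde{\mathbb E}\prod_{i\le t}w(g_i,x)$, so $\mathbb LF=\mathbb E\,\tilde{\mathbb E}_tF$ whenever $F$ involves no later observation. By linearity, any $g_i$ can be integrated out with $x$ held fixed. Thus, inside $\mathbb L$, the errors $e_i=g_i-x$ are independent given $x$ and obey (4).

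*Step 1: second moments.* Both $\mu_t$ and $\tilde{\mathbb E}_txx^\top$ are martingales. With $D_t=\mu_{t+1}-\mu_t$ and $d_t=\mathbb E\|D_t\|^2$, this gives

$$\mathbb E\Sigma_t-\mathbb E\Sigma_{t+1}=\mathbb ED_tD_t^\top,\qquad\sum_{t<2N}d_t\le1. \tag{5}$$

Taking $a=\langle v,\bar g_t\rangle$ in (1) and using (4) shows that $\mathbb E\Sigma_t\preceq I/t$.

Given the past, $g=g_{t+1}$ satisfies

$$\mathbb E_tgg^\top=I+\tilde{\mathbb E}_txx^\top\preceq2I,\qquad\mathbb E_tD_tg^\top=\tilde{\mathbb E}_t\xi_tx^\top=\Sigma_t. \tag{6}$$

Therefore

$$\|\Sigma_tv\|^2=\mathbb E_t\langle v,D_t\rangle\langle g,\Sigma_tv\rangle\le\big(2\,\mathbb E_t\langle v,D_t\rangle^2\big)^{1/2}\|\Sigma_tv\|,$$

that is, $\Sigma_t^2\preceq2\,\mathbb E_tD_tD_t^\top$. Summing over $N\le t<2N$ and using (5) gives $N\,\mathbb E\Sigma_\tau^2\preceq2\,\mathbb E\Sigma_N$. We conclude that

$$\mathbb E\Sigma_\tau\preceq\frac IN,\qquad\mathbb E\Sigma_\tau^2\preceq\frac{2I}{N^2},\qquad\mathbb E\operatorname{tr}\Sigma_\tau^2\le\frac2N. \tag{7}$$

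*Step 2: a potential that controls third moments.* Define

$$S_t=\tilde{\mathbb E}_t\xi_t^{\otimes3},\qquad R_t=(I+N\Sigma_t)^{-1},\qquad\hat S_t=(R_t^{1/2}\otimes R_t^{1/2}\otimes I)S_t,$$

and $\Psi_t=\log\det(I+N\Sigma_t)$. We claim that

$$\Psi_t-\mathbb E_t\Psi_{t+1}\ge\frac{N^2}{15}\|\hat S_t\|_F^2. \tag{8}$$

Fix $t$ and drop it from $\xi_t,\Sigma_t,R_t$. Write $g=g_{t+1}$, and let $g^i,\xi^i$ denote coordinates. The matrix $H=\tilde{\mathbb E}_{t+1}\xi\xi^\top$ satisfies $H\succeq\Sigma_{t+1}$ and $\mathbb E_tH=\Sigma$. Put $M=NR^{1/2}(H-\Sigma)R^{1/2}$. Then $\mathbb E_tM=0$ and $I+M=R^{1/2}(I+NH)R^{1/2}\succ0$, so

$$\Psi_t-\mathbb E_t\Psi_{t+1}\ge\mathbb E_t\big[\operatorname{tr}M-\log\det(I+M)\big].$$

Let $Z$ be symmetric with eigenvalues in $[-\frac12,\frac12]$. Apply $\log\det B\le\operatorname{tr}(B-I)$ to $B=(I-Z)^{1/2}(I+M)(I-Z)^{1/2}$, and use $z+\log(1-z)\ge-z^2$ for $|z|\le\frac12$. This gives

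$$\operatorname{tr}M-\log\det(I+M)\ge\operatorname{tr}MZ-\operatorname{tr}Z^2. \tag{9}$$

To choose $Z$, let $\zeta=\sqrt NR^{1/2}\xi$, so that $\tilde{\mathbb E}_t\zeta\zeta^\top\preceq I$, and set

$$Y_i=\tilde{\mathbb E}_t[\xi^i\zeta\zeta^\top],\qquad Y=\sum_ig^iY_i,\qquad s^2=\sum_i\|Y_i\|_F^2=N^2\|\hat S_t\|_F^2.$$

For a unit vector $v'$, Cauchy–Schwarz gives $\langle v',Y_iv\rangle^2\le\tilde{\mathbb E}_t[(\xi^i)^2\langle\zeta,v\rangle^2]$. Maximizing over $v'$, summing over $i$ and using (2), we get

$$\sum_i\|Y_iv\|^2\le\tilde{\mathbb E}_t\big[\|\xi\|^2\langle\zeta,v\rangle^2\big]\le4\|v\|^2.$$

So $\sum_iY_i^2\preceq4I$. Wick's formula and the inequality $\operatorname{tr}Y_iY_jY_iY_j\le\operatorname{tr}Y_i^2Y_j^2$ now give

$$\int\operatorname{tr}Y^2\,d\gamma=s^2,\qquad\int\operatorname{tr}Y^4\,d\gamma\le3\operatorname{tr}\Big(\sum_iY_i^2\Big)^2\le12s^2.$$

Take $Z=\frac18Y(I+Y^2/64)^{-1}$. It is an odd function of $g$ with eigenvalues in $[-\frac12,\frac12]$. The product of $M$ and the density of $g$ is $\tilde{\mathbb E}_t[w(g,x)(\zeta\zeta^\top-\tilde{\mathbb E}_t\zeta\zeta^\top)]$, and the odd part of this function of $g$ is exactly $Y$. Hence

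$$\mathbb E_t\operatorname{tr}MZ=\int\operatorname{tr}YZ\,d\gamma\ge\int\Big(\frac{\operatorname{tr}Y^2}8-\frac{\operatorname{tr}Y^4}{512}\Big)d\gamma\ge\frac{13}{128}s^2.$$

By (6), $\mathbb E_t\operatorname{tr}Z^2\le\frac1{64}\mathbb E_t\operatorname{tr}Y^2\le\frac4{128}s^2$. Since $9/128>1/15$, inequality (9) proves (8).

*Step 3: third moments.* We have $0\le\Psi_t\le N\operatorname{tr}\Sigma_t\le N$. Summing (8) over $N\le t<2N$ therefore gives $\mathbb E\|\hat S_\tau\|_F^2\le15/N^2$. By (7),

$$\mathbb ER_\tau^{-2}=I+2N\,\mathbb E\Sigma_\tau+N^2\,\mathbb E\Sigma_\tau^2\preceq5I.$$

As $2R^{-1}\otimes R^{-1}\preceq R^{-2}\otimes I+I\otimes R^{-2}$, it follows that $\mathbb E[R_\tau^{-1}\otimes R_\tau^{-1}]\preceq5I$.

Let $T$ be a fixed tensor of order $3+i$ with $\|T\|_F=1$. Let $T_\tau$ be obtained by applying $R_\tau^{-1/2}$ to its first two modes. Then $\mathbb E\|T_\tau\|_F^2\le5$ and $\langle T,S_\tau\otimes\mu_\tau^{\otimes i}\rangle=\langle T_\tau,\hat S_\tau\otimes\mu_\tau^{\otimes i}\rangle$. Cauchy–Schwarz and $\|\mu_\tau\|\le1$ yield

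$$\big\|\mathbb E[S_\tau\otimes\mu_\tau^{\otimes i}]\big\|_F\le9/N. \tag{10}$$

*Step 4: higher moments.* We show that for $t\ge N$, $l\ge4$ and $l+i\le m$,

$$\big\|\mathbb L[\xi_t^{\otimes l}\otimes\mu_t^{\otimes i}]\big\|_F\le C/N. \tag{11}$$

Drop $t$ and put $U=\xi^{\otimes(l-4)}\otimes\mu^{\otimes i}$. Use primes for a second copy of all variables. The product functional $\mathbb L\mathbb L'$ is non-negative on squares of degree at most $2m$ in each of $x,x'$, because a tensor product of positive semidefinite moment matrices is positive semidefinite. By (2), $4^{l-4}-\|U\|_F^2$ is a sum of squares. Since $2\langle U,U'\rangle=\|U\|_F^2+\|U'\|_F^2-\|U-U'\|_F^2$, so is $4^{l-4}-\langle U,U'\rangle$. With $b=\langle\xi,\xi'\rangle$, the square of the left side of (11) is thus

$$\mathbb L\mathbb L'\big[b^4\langle U,U'\rangle\big]\le4^{l-4}\,\mathbb L\mathbb L'b^4.$$

Let $a=\langle\mu-\bar g,\xi'\rangle$. It does not involve $x$, and $\tilde{\mathbb E}_t\xi=0$, so $\mathbb L\mathbb L'a^3b=0$. From the identity

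$$(a+b)^4=a^4+4a^3b+6b^2(a+b/3)^2+b^4/3$$

and from (4), we obtain

$$\mathbb L\mathbb L'b^4\le3\,\mathbb L\mathbb L'\langle x-\bar g,\xi'\rangle^4=9\,\mathbb L\mathbb L'\Big[\frac{\|\xi'\|^4}{t^2}+\frac{\langle x,\xi'\rangle^4}{t^3}\Big]\le\frac{288}{t^2}.$$

The last step uses that $\|\xi'\|^4-\langle x,\xi'\rangle^4$ and $16-\|\xi'\|^4$ are sums of squares, by Lagrange's identity and (2). This proves (11).

*Step 5: the variance along the mean.* We next show that

$$\mathbb E\langle\mu_\tau,\Sigma_\tau\mu_\tau\rangle\le6/N. \tag{12}$$

This does not follow from (7), since $\mu_\tau$ and $\Sigma_\tau$ are dependent. Fix $t\ge N$. Let $\mu^{(i)}$ be the mean obtained by reweighting $\tilde{\mathbb E}$ with all of $g_1,\dots,g_t$ except $g_i$. Define $\mu^{(ij)}$ by omitting both $g_i$ and $g_j$. These vectors have norm at most one, and by symmetry

$$\mathbb E\|\mu_t-\mu^{(i)}\|^2=d_{t-1},\qquad\mathbb E\|\mu^{(i)}-\mu^{(ij)}\|^2=d_{t-2}.$$

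Apply (1) with $v=\mu_t$ and $a=\frac1t\sum_i\langle g_i,\mu^{(i)}\rangle$. It gives $\mathbb E\langle\mu_t,\Sigma_t\mu_t\rangle\le\mathbb L(V+W)^2$, where

$$V=\frac1t\sum_i\langle e_i,\mu^{(i)}\rangle,\qquad W=\frac1t\sum_i\langle x,\mu^{(i)}-\mu_t\rangle.$$

Since $\tilde{\mathbb E}_txx^\top\preceq I$, we have $\mathbb LW^2\le d_{t-1}$. For the diagonal terms of $V^2$, integrating out $g_i$ gives $\mathbb L\langle e_i,\mu^{(i)}\rangle^2\le1$. For $i\ne j$,

$$\mathbb L\langle e_i,\mu^{(i)}\rangle\langle e_j,\mu^{(j)}\rangle=\mathbb L\langle e_i,\mu^{(i)}-\mu^{(ij)}\rangle\langle e_j,\mu^{(j)}-\mu^{(ij)}\rangle\le d_{t-2}.$$

The extra terms in the middle expression vanish on integrating out $g_i$ or $g_j$, and the inequality is Cauchy–Schwarz followed by (4). Thus $\mathbb L(V+W)^2\le2(1/t+d_{t-2}+d_{t-1})$. Averaging over $t$ and using (5) proves (12).

*Step 6: comparison with the Gaussian.* Write $y=\mu_\tau+\eta$, and note that $\tilde{\mathbb E}x^{\otimes j}=\mathbb E\,\tilde{\mathbb E}_\tau(\mu_\tau+\xi_\tau)^{\otimes j}$. Expand this expression and $\mathbb E(\mu_\tau+\eta)^{\otimes j}$ into $2^j$ terms each. Corresponding terms with at most two centered factors are equal. The other terms of the first expansion are $O(1/N)$ by (10) and (11). In the second, odd moments of $\eta$ vanish. For even $l\ge4$, Wick's formula bounds the Frobenius norm of the conditional mean of $\eta^{\otimes l}$ by $C\|\Sigma_\tau\|_F^{l/2}\le C\operatorname{tr}\Sigma_\tau^2$. By (7),

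$$\big\|\tilde{\mathbb E}x^{\otimes j}-\mathbb Ey^{\otimes j}\big\|_F\le C/N. \tag{13}$$

It remains to normalize $y$. Put $r=\|y\|$ and $\Delta=r^2-1$. Conditionally on $(\mu_\tau,\Sigma_\tau)$, the variable $\Delta$ has mean zero and variance $2\operatorname{tr}\Sigma_\tau^2+4\langle\mu_\tau,\Sigma_\tau\mu_\tau\rangle$. So $\mathbb E\Delta^2\le28/N$ by (7) and (12). By Gaussian hypercontractivity, the conditional $L^4$ norm of $\Delta$ is at most three times its conditional $L^2$ norm, and each conditional moment of $r$ is bounded by a constant.

Let $q(y)=\langle T,y^{\otimes j}\rangle$, where $T$ is symmetric and $\|T\|_F=1$. The polynomial $1-r^j+\frac j2(r^2-1)r^j$ has a double zero at $r=1$, and $|q(u)|\le1$. Hence

$$\big|q(u)-q(y)+\tfrac j2\Delta q(y)\big|\le C\Delta^2(1+r^j).$$

By conditional Cauchy–Schwarz, the right side has expectation at most $C\,\mathbb E\Delta^2=O(1/N)$.

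Let $T_{(1)}$ be the $n\times n^{j-1}$ unfolding of $T$, so that $\nabla q(y)=jT_{(1)}y^{\otimes(j-1)}$. The Gaussian Poincaré inequality bounds the conditional variance of $q(y)$ by $C\operatorname{tr}(T_{(1)}^\top\Sigma_\tau T_{(1)})$, whose expectation is $O(1/N)$ by (7). As $\Delta$ is conditionally centered, Cauchy–Schwarz gives $|\mathbb E\Delta q(y)|=O(1/N)$. We conclude that $\|\mathbb Eu^{\otimes j}-\mathbb Ey^{\otimes j}\|_F=O(1/N)$. With (13), this proves the theorem. $\square$

**Remark 3.** Returning the mean $\mu_\tau$ would discard the covariance, for which (7) gives only $\mathbb E\|\Sigma_\tau\|_F=O(N^{-1/2})$. The Gaussian retains the covariance. Steps 2–5 show that the remaining errors are of the smaller order $1/N$.

**Remark 4.** Algorithm 1 does not look at any objective function. One random vector serves for all polynomials of degree at most $m$.

## 5 Special Cases

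In this section we apply Theorem 1 with $N=\lfloor(k-m)/2\rfloor$.

**Polynomials on the sphere** &nbsp; Let $q(x)=\sum_{j=0}^m\langle T_j,x^{\otimes j}\rangle$ and $k\ge m+4$. Every level-$k$ pseudo-expectation satisfies

$$\tilde{\mathbb E}q\le\mathbb Eq(u)+\frac Ck\sum_{j\ge1}\|T_j\|_F\le\max_{\|x\|=1}q(x)+\frac Ck\sum_{j\ge1}\|T_j\|_F. \tag{14}$$

Unlike the bound of [6], this requires no relation between $k$ and $n$.

**Low rank tensors** &nbsp; We can now bound the quantity in Definition 1.

**Theorem 2.** *For every $m\ge3$ and $k\ge1$, we have $\epsilon_k\le C/k$. Moreover, $\epsilon_k\ge ck^{-2}$ if $m=3$, and $\epsilon_k\ge ck^{-3/2}$ if $m\ge4$.*

*Proof.* The lower bounds are proved in the appendix. Since $\epsilon_k\le1$, we may assume $k\ge m+5$. For $x=(x_1,\dots,x_m)\in(\mathbb R^p)^m$, put

$$q_T(x)=m^{m/2}\langle T,x_1\otimes\cdots\otimes x_m\rangle. \tag{15}$$

This form is represented by a tensor of Frobenius norm $m^{m/2}\|T\|_F$. Its maximum on the unit sphere of $\mathbb R^{mp}$ is $\|T\|_{\mathcal A}^\star$, by the arithmetic-geometric mean inequality. Take $\|T\|_F=1$ and $\lambda=\|T\|_{\mathcal A}^\star+C/k$. By (14) and duality, $\lambda-q_T$ is a sum of squares of elements of $P_{k-1}$. Substituting $x_i=u_i/\sqrt m$ gives, for unit vectors $u_i$,

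$$\lambda-\langle T,u_1\otimes\cdots\otimes u_m\rangle=\sum_\alpha h_\alpha(u_1,\dots,u_m)^2,\qquad\deg h_\alpha\le k-1.$$

We must rewrite the right side in terms of the tensor entries. Let $\Gamma$ be the group of sign changes $u_i\mapsto s_iu_i$ with $\prod_is_i=1$. It fixes the left side. Averaging over $\Gamma$ replaces each $h_\alpha^2$ by the sum of the squares of the isotypic components of $h_\alpha$. We may therefore assume that all monomials of a given $h_\alpha$ transform by one character $\prod_{i\in J}s_i$. Replace $h_\alpha$ by the entries of $h_\alpha\bigotimes_{i\in J}u_i$, which leaves the sum of squares unchanged.

Every monomial is now $\Gamma$-invariant, so its degrees in $u_1,\dots,u_m$ have the same parity. Each of these degrees is at most $k$. Multiplying by powers of $\|u_i\|^2=1$ raises all of them to the largest one. The result is a form of degree at most $k$ in the entries of $u_1\otimes\cdots\otimes u_m$. Thus $\lambda-\langle T,\cdot\rangle$ is $k$-sos, and Remark 1 completes the proof. $\square$

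**Remark 5.** We do not prove $\epsilon_k\ge c/k$, but there is evidence for it. A standard Gaussian tensor of order three has Frobenius norm about $p^{3/2}$ and spectral norm of order $\sqrt p$. If $\epsilon_k=o(1/k)$, then some level $k=o(p)$ would certify its spectral norm within a factor $1+o(1)$. A semidefinite program of size $e^{o(p)}$ would then detect a rank-one spike whose strength is a large constant times $\sqrt p$. This would contradict the low degree prediction for tensor PCA [19].

**Best rank-one approximation** &nbsp; Since the rounding is constructive, it implements an approximate greedy step. We count arithmetic operations and, as is customary, ignore the numerical error of singular value decompositions and semidefinite programs.

**Corollary 3.** *Given a tensor $T$ and $\epsilon\in(0,\frac12]$, one can compute in time $\mathrm{poly}(p)+(1/\epsilon)^{O(1/\epsilon)}$ a random atom $A$ with*

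$$\mathbb E\langle T,A\rangle\ge\|T\|_{\mathcal A}^\star-\epsilon\|T\|_F.$$

*Proof.* Let $r=\lceil4m^2/\epsilon^2\rceil$. If $p>r$, project each mode in turn onto the top $r$ left singular vectors of the corresponding unfolding. Each discarded part has spectral norm at most $\|T\|_F/\sqrt r$. The restriction $T'$ of $T$ to the chosen subspaces therefore has $\|T'\|_{\mathcal A}^\star\ge\|T\|_{\mathcal A}^\star-\frac\epsilon2\|T\|_F$ and $\|T'\|_F\le\|T\|_F$.

Maximize $\tilde{\mathbb E}q_{T'}$ at level $k=\lceil C/\epsilon\rceil$, with $q_{T'}$ as in (15). This program has side at most $\binom{mr+k}k=(1/\epsilon)^{O(1/\epsilon)}$ and value at least $\|T'\|_{\mathcal A}^\star$. Round its solution to $u=(u_1,\dots,u_m)$ by Algorithm 1. Return $A=\pm\bigotimes_iu_i/\|u_i\|$, with the sign that makes $\langle T,A\rangle\ge0$. If a block vanishes, use any unit vector in its place. Since $m^{m/2}\prod_i\|u_i\|\le1$, we have $\langle T,A\rangle\ge q_{T'}(u)$. Now apply the first inequality in (14). $\square$

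**Separable states** &nbsp; A $k$-site bosonic state is a density matrix $\rho$ supported on the symmetric subspace of $(\mathbb C^d)^{\otimes k}$. Write $\rho^{(s)}$ for its marginal on $s$ sites. Following the hierarchy of [20], call $\rho$ *PPT* if its partial transpose on every set of sites is positive semidefinite. Without this condition, the optimal dimension-free bound in the next statement is $\Theta(k^{-1/2})$ for $s=2$ [9, Theorems 1.9 and B.6].

**Corollary 4.** *For every PPT bosonic state $\rho$ on $k\ge s$ sites, there is a random unit vector $v\in\mathbb C^d$ with $\|\rho^{(s)}-\mathbb E(vv^*)^{\otimes s}\|_F\le C_s/k$, where $C_s$ depends only on $s$.*

*Proof.* We use the known correspondence between PPT extensions and real sums of squares [6]. On polynomials in $z,\bar z$ of degree at most $2k$, define $\tilde{\mathbb E}(zz^*)^{\otimes j}=\rho^{(j)}$, and send monomials with unequal degrees in $z$ and $\bar z$ to zero. This is well defined because $\rho$ is bosonic. It respects $\|z\|^2=1$ because the marginals are consistent.

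Split a polynomial $q$ of degree at most $k$ according to the difference of its degrees in $z$ and $\bar z$. Cross terms contribute nothing to $\tilde{\mathbb E}|q|^2$. On the sphere, each part can be written as $b^*(z^{\otimes i}\otimes\bar z^{\otimes j})$ with $i+j\le k$. Its contribution is the quadratic form at $b$ of a partial transpose of $\rho^{(i+j)}$, which is non-negative. So $\tilde{\mathbb E}$ is a level-$k$ pseudo-expectation in $x=(\operatorname{Re}z,\operatorname{Im}z)$.

The matrix $(zz^*)^{\otimes s}$ is the image of $x^{\otimes2s}$ under a linear map of norm at most $2^s$. Apply Theorem 1 with $m=2s$. The case $k<2s+4$ is absorbed into $C_s$. $\square$

## 6 Extension to General Smooth Losses

We return to problem (3). Remark 2 and Theorem 2 show that the scheme proposed in [1] stays within $C\kappa/k$ of the feasible set. By rounding every step, we obtain iterates that are exactly feasible and come with a low rank decomposition.

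---

**Algorithm 2** A greedy algorithm for (3) with step accuracy $\epsilon\in(0,\frac12]$

1. $X_0\leftarrow\kappa A$ for any atom $A$.
2. **for** $t=0,1,2,\dots$ **do**
3. &emsp;Obtain $A_t$ by applying Corollary 3 to $-\nabla f(X_t)$.
4. &emsp;Let $X_{t+1}$ minimize $f$ on the segment from $X_t$ to $\kappa A_t$.
5. **end for**

---

The analysis is the standard one for inexact greedy steps [21], combined with the fact that our error scales with the gradient.

**Theorem 5.** *Let $X^\star$ solve (3) and put $G=\|\nabla f(X^\star)\|_F$. For $t\ge1$, the iterate $X_t$ lies in $\kappa\mathcal C_{\mathcal A}$, has rank at most $t+1$, and satisfies*

$$\mathbb Ef(X_t)-f(X^\star)\le\frac{32L\kappa^2}{t+3}+2L\kappa^2\epsilon^2+2\kappa\epsilon G.$$

*Proof.* Feasibility and the rank bound are immediate. Let $\delta_t=f(X_t)-f(X^\star)$. For any $\alpha\in[0,1]$, smoothness, convexity and Corollary 3 give

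$$\mathbb E[\delta_{t+1}\mid X_t]\le(1-\alpha)\delta_t+\alpha\kappa\epsilon\|\nabla f(X_t)\|_F+2\alpha^2L\kappa^2. \tag{16}$$

Since $f$ is convex and $L$-smooth, and $X^\star$ is optimal,

$$\|\nabla f(X_t)-\nabla f(X^\star)\|_F^2\le2L\big(\delta_t-\langle\nabla f(X^\star),X_t-X^\star\rangle\big)\le2L\delta_t.$$

Put $b=2L\kappa^2\epsilon^2+2\kappa\epsilon G$. Then $\kappa\epsilon\|\nabla f(X_t)\|_F\le\kappa\epsilon(G+\sqrt{2L\delta_t})\le(\delta_t+b)/2$. Hence $r_t=\mathbb E\delta_t-b$ obeys

$$r_{t+1}\le(1-\alpha/2)r_t+2\alpha^2L\kappa^2.$$

At $t=0$, take $\alpha=1$ in (16) and use $\|\nabla f(X_0)\|_F\le G+2L\kappa$ to get $r_1\le3L\kappa^2$. For $t\ge1$, take $\alpha=4/(t+3)$. Induction gives $r_t\le32L\kappa^2/(t+3)$, because $(t+2)/(t+3)^2\le1/(t+4)$. $\square$

In noiseless recovery $G=0$, and we may take $\epsilon=\sqrt\delta$. Expected error $O(L\kappa^2\delta)$ is then reached with rank $O(1/\delta)$. Apart from the gradient and the line search, each step costs $\mathrm{poly}(p)+\exp\big(O(\delta^{-1/2}\log(1/\delta))\big)$.

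## 7 Future Work

First, by Remark 5, a constant factor sum of squares lower bound for Gaussian tensors at linear degree would show that the upper bound in Theorem 2 is tight. Second, our constants grow rapidly with the order $m$. It would be useful to combine our dependence on $\epsilon$ with the dependence on the order obtained in [12]. Third, the proof of Corollary 4 uses all partial transposes, and we do not know whether a bounded number of them suffices for the rate $1/k$.

## Appendix

## A Proofs

*Proof of the lower bounds in Theorem 2.* We use the theorem of Grigoriev [22] and Schoenebeck [23] in the following form. There are constants $\beta>0$ and $d\ge1$ such that, for all large $n$, some system of equations $\sigma_{i_1}\sigma_{i_2}\sigma_{i_3}\sigma_{i_4}=b$ in $\sigma\in\{\pm1\}^n$, each with distinct indices and $b=\pm1$, has these properties:

- Each variable occurs in at most $d$ equations, and every assignment violates at least $\beta n$ equations.
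- Some pseudo-expectation on $\{\pm1\}^n$ of level at least $\beta n$ assigns to each left side the value $b$.

The cited results treat a random system with linearly many equations, of which every assignment violates at least a third. To bound occurrences, delete the equations containing a variable that occurs more than $d$ times. For large $d$, the expected fraction deleted is arbitrarily small.

For $x\in\mathbb R^n$ define

$$h(x)=\sum_ix_i^4+\sum_{\text{equations}}(x_{i_1}x_{i_2}-b\,x_{i_3}x_{i_4})^2.$$

With $\Lambda=2d$, we can write $h(x)=\langle x^{\otimes2},Hx^{\otimes2}\rangle$, where $0\preceq H\preceq\Lambda I$ and $\operatorname{tr}H=O(n)$. In particular $\|H\|_F=O(\sqrt n)$. For $\hat x=\sigma/\sqrt n$, we have $\tilde{\mathbb E}h(\hat x)=1/n$.

On the unit sphere, however,

$$h(x)\ge\theta:=\frac1n\Big(1+\frac\beta{8d}\Big).$$

To see this, call a coordinate small if $x_i^2<1/(2n)$. If there are at least $\beta n/(2d)$ small coordinates, the claim follows from $\sum_ix_i^4=1/n+\sum_i(x_i^2-1/n)^2$. Otherwise, at least $\beta n/2$ of the equations violated by the signs of $x$ contain no small coordinate. Each of these contributes at least $1/n^2$ to $h$.

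We convert this gap into a distance as follows. If $\tilde{\mathbb E}$ has level $mk$ on a sphere, then $\tilde{\mathbb E}x^{\otimes m}\in TH_k$, as one sees by substituting $A=x^{\otimes m}$ into any $k$-sos function. If $T$ is the symmetric tensor of a form $q$, Banach's theorem [24] states that $\|T\|_{\mathcal A}^\star=\max_{\|x\|=1}|q(x)|$. By Remark 1,

$$\epsilon_k\ge\frac{\tilde{\mathbb E}q-\max|q|}{\|T\|_F}. \tag{17}$$

Below, $n$ is a sufficiently large constant multiple of $k$.

*Order four.* Let $K=8\Lambda$ and $q(x_0,x)=Kx_0^2\|x\|^2-h(x)$. Symmetrization does not increase the Frobenius norm, so $\|T\|_F=O(\sqrt n)$. On the sphere, put $s=\|x\|^2$ and $a=h(x/\|x\|)\in[\theta,\Lambda]$. Then $q=Ks(1-s)-as^2$, whose maximum over $s\in[0,1]$ is

$$\varphi(a)=\frac{K^2}{4(K+a)}\ge\Lambda.$$

As $q\ge-\Lambda$, we get $\max|q|\le\varphi(\theta)$. Substituting $(x_0,x)=(\sqrt{1-s},\sqrt s\,\hat x)$ with the best constant $s$ gives a pseudo-expectation with value $\varphi(1/n)$. The gap is $\Omega(1/n)$, so (17) gives $\epsilon_k=\Omega(n^{-3/2})$.

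*Order three.* Let $B=(\Lambda I-H)^{1/2}$ and $q(x,z)=\langle z,Bx^{\otimes2}\rangle$ for $z\in\mathbb R^{n^2}$. Then $\|T\|_F\le\|B\|_F=O(n)$. Since $\|Bx^{\otimes2}\|^2=\Lambda\|x\|^4-h(x)$, on the sphere we have $|q|\le\frac2{3\sqrt3}\sqrt{\Lambda-\theta}$. Substitute

$$(x,z)=\Big(\sqrt{2/3}\;\hat x,\ \frac{B\hat x^{\otimes2}}{\sqrt{3(\Lambda-1/n)}}\Big).$$

The squared norm of this vector differs from $1$ by a constant times the sum of the squared residuals $\hat x_{i_1}\hat x_{i_2}-b\,\hat x_{i_3}\hat x_{i_4}$. Each squared residual has pseudo-expectation zero. By Cauchy–Schwarz, so does the product of a residual with any polynomial of degree at most $\beta n$. A polynomial that vanishes on the sphere is a multiple of $\|x\|^2+\|z\|^2-1$, so the substitution defines a pseudo-expectation on the sphere of level $\lfloor\beta n/4\rfloor$. Its value on $q$ is $\frac2{3\sqrt3}\sqrt{\Lambda-1/n}$. The gap is again $\Omega(1/n)$, and (17) gives $\epsilon_k=\Omega(n^{-2})$.

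*Higher orders.* For a fixed unit vector $v$, the map $X\mapsto X\otimes v$ sends the order-$m$ theta body into the order-$(m+1)$ theta body of the same level. It does not decrease the distance to the nuclear norm ball, because contraction with $v$ is non-expansive and maps the order-$(m+1)$ ball into the order-$m$ ball. Hence the bound for order four holds for all $m\ge4$. $\square$
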